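# A NOTE ON THE OPTIMAL DIMENSION-FREE LOCAL RATE OF DETERMINISTIC NEWTON-TYPE METHODS FOR THE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Monteiro used Hoffman's lemma to prove local quadratic convergence of a predictor-corrector algorithm for the strictly complementary monotone semidefinite linear complementarity problem. This note determines the best dimension-free guarantee of this kind for deterministic methods that access the problem only by solving linear systems. We consider problems of all orders having a solution with $\|X^*+Y^*-I\|_F\le 1/8$. The best error that can be guaranteed after $K$ systems is $K^{-K/2}$, up to a factor exponential in $K$. If the Hoffman constant is at most $H$, where $H\ge18$, the optimal number of systems for accuracy $\epsilon$ is $(2+o(1))L/\ln L+\log_2\ln(1/\epsilon)$ as $L=\ln\min\{H^2,1/\epsilon\}\to\infty$. For fixed $H$ it is $\log_2\ln(1/\epsilon)+\mathcal O(1)$. The lower bounds are realized by semidefinite programs of order $\mathcal O(K^2)$ with unique solutions.

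**Key words.** semidefinite linear complementarity problem, strict complementarity, Hoffman constant, local convergence, oracle complexity

**AMS subject classifications.** 90C22, 90C33, 90C60, 65K05

## 1. Introduction.

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with inner product $A\bullet B=\mathrm{tr}(AB)$. An affine subspace $\mathcal F$ of $\mathcal S^n\times\mathcal S^n$ with direction space $\mathcal F_0$ is *monotone* if $X\bullet Y\ge0$ for all $(X,Y)\in\mathcal F_0$. Given such a subspace of dimension $n(n+1)/2$, the semidefinite linear complementarity problem (SDLCP) asks for a pair satisfying

$$(X,Y)\in\mathcal F,\qquad X\succeq0,\quad Y\succeq0,\qquad X\bullet Y=0.$$

A solution is *strictly complementary* if $X+Y\succ0$. The error of a positive semidefinite pair $z=(X,Y)$ is

$$\mathrm{err}(z)=\max\{X\bullet Y,\ \mathrm{dist}(z,\mathcal F)\}.$$

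Kojima, Shida, and Shindoh [6] introduced a predictor-corrector algorithm for this problem based on the Alizadeh–Haeberly–Overton (AHO) direction. Lu and Monteiro [8] found a gap in its local analysis, changed one step-length rule, and proved quadratic convergence under strict complementarity without nondegeneracy. Superlinear convergence without nondegeneracy had been obtained for another algorithm by Luo, Sturm, and Zhang [9].

The key estimate of [8], Lemma 3.5 there, contains a constant supplied by Hoffman's lemma. This constant can be arbitrarily large even when $X^*+Y^*$ is almost the identity. For linear programs, fast local convergence can be replaced by finite termination [16]. One may therefore ask whether a better algorithm for the SDLCP could avoid the Hoffman constant, or converge faster than quadratically.

We answer both questions for deterministic methods that access $\mathcal F$ only through linear systems, and for guarantees that do not depend on $n$. Assume that some solution satisfies $\|X^*+Y^*-I\|_F\le1/8$. The least error that can be guaranteed with $K\ge2$ systems lies between

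$$10^{-6}\left(\frac1{100\sqrt{K+1}}\right)^{K+1}\qquad\text{and}\qquad\left(\frac{100}{\sqrt{K-1}}\right)^{K-1} \tag{1.1}$$

(Theorems 3.6 and 4.5). So a superlinear guarantee free of the Hoffman constant exists, but no such guarantee has order greater than one. If the Hoffman constant is at most $H\in[18,\infty]$, the optimal number of systems for error $\epsilon\le10^{-3}$ is

$$\frac{2L}{\ln L}+\log_2\ln\frac1\epsilon+\mathcal O\!\left(\frac{L\ln\ln L}{(\ln L)^2}\right),\qquad L=\ln\min\{H^2,1/\epsilon\} \tag{1.2}$$

(Theorem 4.7). The first term is the price of the Hoffman constant. The second says that one squaring of the error per system is optimal; the algorithm of [8] eventually guarantees one squaring per two systems.

The lower bounds use problems whose order grows with $K$. This is unavoidable, because $n(n+1)/2+1$ systems determine $\mathcal F$. They do not exclude bounds that depend on $n$ in place of $H$, and they do not cover randomized methods.

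The closest published lower bound known to us is that of Arjevani, Shamir, and Shiff [2]. It contains a $\log\log(1/\epsilon)$ term for second-order minimization of an unknown smooth strongly convex function. In our setting the nonlinearity is known, only an affine subspace is hidden, and the method chooses its own linear systems. We use the resisting-oracle technique of Nemirovski and Yudin [11] and a chain of squarings in the spirit of Khachiyan's example (see [12]).

Our upper bound adapts the hybrid proximal extragradient framework [15, 10]. Rates of the form $(c/\sqrt k)^k$ are known for quasi-Newton methods under strong convexity or strong monotonicity [14, 4], and we borrow their use of the arithmetic-geometric mean inequality. Kang, Jiang, and Yang [5] proved local linear convergence of the alternating direction method under strict complementarity by means of an anisotropic estimate for the semidefinite projection. Lemma 4.1 is a dimension-free, blockwise version of that estimate. Our final phase follows the analysis of regularized Newton methods under an error bound [7, 3], while tracking the dependence on $H$.

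Section 2 defines the methods and the problem classes. Section 3 proves the lower bounds. Section 4 gives the matching algorithm and establishes (1.2).

**1.1. Notation.** From now on $\|\cdot\|$ is the Euclidean norm of a vector, the Frobenius norm of a matrix, or the corresponding norm of a pair. The spectral norm is $\|\cdot\|_2$. For $Z\in\mathcal S^n$, we write $Z=Z_+-Z_-$ for the splitting into positive and negative parts, and $|Z|=Z_++Z_-$. In the rest of the note, constants hidden in $\mathcal O(\cdot)$ are absolute.

We use two elementary facts. First, if a scalar function $f$ is $c$-Lipschitz on the union of the spectra of $A$ and $B$, then $\|f(A)-f(B)\|\le c\|A-B\|$. This follows by expressing both differences in an eigenbasis of $A$ on the left and of $B$ on the right. Second, if $X\succeq0$ and $P$ is an orthogonal projector, then

$$\|X-PXP\|^2\le2\|X(I-P)\|^2\le2\|X\|_2\;X\bullet(I-P). \tag{1.3}$$

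## 2. Methods based on linear systems.

A *query* consists of an affine subspace $\mathcal A\subset\mathcal S^n\times\mathcal S^n$ and a choice of one of the systems

$$z\in\mathcal F\cap\mathcal A,\qquad\qquad z\in\mathcal F_0\cap\mathcal A.$$

The reply is a solution of the system, or the statement that there is none. If there are several solutions, any one is a valid reply. A *method* knows $n$, chooses each query deterministically from the earlier replies, and finally outputs a positive semidefinite pair. All other computation is free and exact. A guarantee must hold for all valid replies.

The Newton systems for the AHO direction and the other standard directions are queries, for feasible and infeasible iterates alike. With any deterministic step-length rule based on its iterates and directions, the algorithm of [8] is a method making two queries per iteration.

Let $z^*=(X^*,Y^*)$ be a strictly complementary solution, let $P$ be the orthogonal projector onto the range of $X^*$, and put

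$$\mathcal T=\{(X,Y):X=PXP,\ Y=(I-P)Y(I-P)\}.$$

By monotonicity every solution satisfies $X\bullet Y^*+X^*\bullet Y\le0$, and so lies in $\mathcal T$. In particular, $\mathcal T$ does not depend on the choice of $z^*$. Let $\pi$ be the orthogonal projection onto $\mathcal T^\perp$. The *Hoffman constant* $h(\mathcal F)$ is the least $h\ge0$ such that

$$\mathrm{dist}(d,\mathcal F_0\cap\mathcal T)\le h\|\pi d\|\qquad\forall d\in\mathcal F_0.$$

Apart from the choice of norms, this is the constant in [8, (3.19)].

*Condition* 2.1. Some solution satisfies $\|X^*+Y^*-I\|\le1/8$.

For $H\in[1,\infty]$, let $\mathcal C(H)$ be the class of monotone SDLCPs, of all orders, that satisfy Condition 2.1 and $h(\mathcal F)\le H$. Let $N(\epsilon,H)$ be the least $K$ such that some method, which may depend on $\epsilon$ and $H$, guarantees error at most $\epsilon$ on $\mathcal C(H)$ with at most $K$ queries.

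Both bounds use the following estimate, which is of the type studied by Sturm [13].

LEMMA 2.2. *Let $\tilde z=(\tilde X,\tilde Y)$ be a solution with $\tilde X+\tilde Y\succeq I/2$. If $z=(X,Y)$ is positive semidefinite and $\mathrm{dist}(z,\mathcal F)\le e$, then*

$$\|\pi z\|^2\le4\max\{\|X\|_2,\|Y\|_2\}\left(X\bullet Y+e\|z-\tilde z\|+e^2\right).$$

*Proof.* Choose $(E_1,E_2)$ of norm at most $e$ with $z-(E_1,E_2)\in\mathcal F$. Expanding $(X-\tilde X-E_1)\bullet(Y-\tilde Y-E_2)\ge0$ gives

$$X\bullet\tilde Y+\tilde X\bullet Y\le X\bullet Y+e\|z-\tilde z\|+e^2.$$

Now use $P\preceq2\tilde X$ and $I-P\preceq2\tilde Y$, and apply (1.3) to $X$ with $P$ and to $Y$ with $I-P$. □

## 3. Lower bounds.

In this section, we construct semidefinite programs whose solutions are obtained by successive squarings, and show that each query can be made to reveal only one of them.

Fix integers $m,\ell\ge1$ and positive numbers $b_0,\dots,b_\ell$ such that

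$$b_0=\frac1{100},\qquad\delta_j\equiv\frac{b_j^2}{b_{j-1}^2}\le\frac1{100}\quad(1\le j\le\ell). \tag{3.1}$$

Put $\kappa_j=b_j/b_{j-1}^2$, $\kappa=\max\{1,\kappa_1,\dots,\kappa_\ell\}$, and $n=1+(\ell+1)m$. Partition

$$X=\begin{pmatrix}\xi&x^T\\x&U\end{pmatrix},\qquad Y=\begin{pmatrix}\eta&y^T\\y&V\end{pmatrix},$$

where $\xi$ and $\eta$ are scalars. Split $x$ and $y$ into blocks $x_j,y_j\in\mathbb R^m$ for $0\le j\le\ell$, and let $U_j,V_j\in\mathcal S^m$ be the corresponding diagonal blocks of $U$ and $V$.

Given $u_0,\dots,u_\ell\in\mathbb R^m$ and $G_0,\dots,G_{\ell-1}\in\mathcal S^m$, the *chain problem* $\mathcal F$ is defined by the following equations, in which $1\le j\le\ell$:

$$\xi=1,\qquad x_0=b_0u_0,\qquad x_j=\kappa_j(G_{j-1}\bullet U_{j-1})\,u_j, \tag{3.2}$$

$$V=\mathrm{Diag}(V_0,\dots,V_\ell),\qquad V_\ell=I,\qquad V_{j-1}=I-2\kappa_j(u_j^Ty_j)\,G_{j-1}. \tag{3.3}$$

The free variables are $U$, $\eta$, and $y$, so $\dim\mathcal F=n(n+1)/2$. If $X$ and $Y$ satisfy the homogeneous versions of (3.2) and (3.3), then

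$$X\bullet Y=\sum_{j=1}^\ell\left(2x_j^Ty_j+U_{j-1}\bullet V_{j-1}\right)=0.$$

Hence $\mathcal F$ is monotone, and it is the primal-dual affine space of the semidefinite program of minimizing $\mathrm{tr}\,U$ subject to (3.2) and $X\succeq0$. Moreover,

$$\mathcal F_0^\perp=\{(Y,X):(X,Y)\in\mathcal F_0\}. \tag{3.4}$$

We call the problem *normalized* if $\|u_j\|=1$ for $j\le\ell$, and $u_j^TG_ju_j=1$ and $\|G_j\|\le2$ for $j<\ell$.

LEMMA 3.1. *A normalized chain problem has a solution with $X^*=ww^T$, where $w=(1;x^*)$ and $x_j^*=b_ju_j$. This solution satisfies $\|X^*+Y^*-I\|_2\le1/8$. If $\sum_j\delta_j^2\le10^{-4}$, it also satisfies Condition 2.1.*

*Proof.* The matrix $ww^T$ satisfies (3.2). Define $s_\ell=1$ and $s_{j-1}=1+2\delta_js_j$, so that $1\le s_j\le3/2$. Let $V^*$ be block diagonal, and set

$$V_\ell^*=I,\qquad V_{j-1}^*=I+2\delta_js_jG_{j-1},\qquad y^*=-V^*x^*,\qquad\eta^*=(x^*)^TV^*x^*.$$

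Then $u_j^TV_j^*u_j=s_j$ and $u_j^Ty_j^*=-b_js_j$. Since $\kappa_jb_j=\delta_j$, equation (3.3) holds. Also $\|V_{j-1}^*-I\|\le6\delta_j\le0.06$. Thus $Y^*=[-x^*,I]^TV^*[-x^*,I]$ is positive semidefinite, and $Y^*w=0$.

Finally,

$$X^*+Y^*-I=\begin{pmatrix}0&0\\0&V^*-I\end{pmatrix}+\begin{pmatrix}\eta^*&((I-V^*)x^*)^T\\(I-V^*)x^*&x^*(x^*)^T\end{pmatrix}.$$

Since $\|x^*\|\le1/90$, the second matrix has norm less than $1/16$. The first has spectral norm at most $0.06$ and Frobenius norm at most $6(\sum_j\delta_j^2)^{1/2}$. □

LEMMA 3.2. *For a normalized chain problem, $\|d\|\le18\kappa\|\pi d\|$ for all $d\in\mathcal F_0$. In particular, the solution is unique and $h(\mathcal F)\le18\kappa$.*

*Proof.* Let $d=(X,Y)\in\mathcal F_0$ and $\rho=\|\pi d\|$. We have $X=tww^T+E$ with $\|E\|\le\rho$. As $\xi=0$, it follows that $|t|\le\rho$ and $\|X\|\le3\rho$.

Since $(I-P)w=0$, we also have $\|Yw\|\le2\rho$. Therefore

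$$|\eta+y^Tx^*|\le2\rho,\qquad\|y+Vx^*\|\le2\rho.$$

The homogeneous version of (3.3) gives $V_\ell=0$ and $\|V_{j-1}\|\le4\kappa_j\|y_j\|$. Because $\kappa_jb_{j-1}=\sqrt{\delta_j}\le1/10$, we obtain $\|Vx^*\|\le0.4\|y\|$. Hence $\|y\|\le4\rho$, $|\eta|\le3\rho$, and $\|V\|\le16\kappa\rho$. Altogether,

$$\|d\|^2\le(9+9+32+256\kappa^2)\rho^2\le(18\kappa\rho)^2.$$

Uniqueness follows because all solutions lie in $\mathcal T$. □

Having unique and strictly complementary solutions, these programs are also primal and dual nondegenerate [1]. The next lemma shows that an accurate output must reveal the sign of the last vector of the chain.

LEMMA 3.3. *For a normalized chain problem, $\mathrm{err}(X,Y)\le b_\ell^2/100$ implies $u_\ell^Tx_\ell>0$.*

*Proof.* Put $z=(X,Y)$, $\epsilon=b_\ell^2/100$, and $r=\|z-z^*\|$. We have $\kappa_jb_\ell\le\delta_j\le1/100$ and $b_\ell\le1/100$, so $\kappa\sqrt\epsilon\le10^{-3}$. Lemma 2.2 gives $\|\pi z\|\le2\sqrt\epsilon\,(2+r)$. Apply Lemma 3.2 to $z'-z^*$, where $z'$ is the point of $\mathcal F$ nearest to $z$. This yields

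$$r\le\epsilon+18\kappa(\epsilon+\|\pi z\|)\le50\kappa\sqrt\epsilon\,(2+r)\le(2+r)/20.$$

Thus $r\le1$, and $X=tww^T+E$ with $\|E\|\le6\sqrt\epsilon=0.6\,b_\ell$. Since $|\xi-1|\le\epsilon$, we have $t\ge1-7\sqrt\epsilon\ge0.99$. Therefore $u_\ell^Tx_\ell\ge0.99\,b_\ell-0.6\,b_\ell>0$. □

LEMMA 3.4. *Let $K\ge1$, and let $\mathcal U\subset\mathbb R^m$ and $\mathcal V\subset\mathcal S^m$ be subspaces with $\dim\mathcal U\ge19K$ and $\dim\mathcal V\le87K$. There are a unit vector $u\in\mathcal U$ and a matrix $G\in\mathcal V^\perp$ with $u^TGu=1$ and $\|G\|\le2$.*

*Proof.* Let $p=\dim\mathcal U$, let $\Pi$ be the orthogonal projector onto $\mathcal U$, and draw $u$ uniformly from the unit sphere of $\mathcal U$. The fourth moments of the sphere give

$$\mathbb E\,(u^TAu)^2=\frac{(\Pi\bullet A)^2+2\|\Pi A\Pi\|^2}{p(p+2)}\qquad(A\in\mathcal S^m).$$

Sum over an orthonormal basis of $\mathcal V$ and use $\|\Pi\|^2=p$. The expected squared norm of the projection of $uu^T$ onto $\mathcal V$ is then at most

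$$\frac{p+174K}{p^2}\le\frac1{19}+\frac{174}{361}<\frac34.$$

So, for some $u$, the component $R$ of $uu^T$ in $\mathcal V^\perp$ has norm at least $1/2$. Take $G=R/\|R\|^2$. □

LEMMA 3.5. *Let $K\ge1$, $m=20K$, and $\ell=K+1$, and let $b_0,\dots,b_\ell$ satisfy (3.1). For every method making at most $K$ queries, there are a normalized chain problem and valid replies for which the output has error greater than $b_\ell^2/100$.*

*Proof.* We may assume that exactly $K$ queries are made. Fix a unit vector $u_0$ and let $G_0=u_0u_0^T$. We will choose $u_j$ and $G_j$ after seeing query $j$.

We first show that every reply can be certified by a single point. Let $\bar z$ be the point of $\mathcal F$ with $U=0$, $\eta=0$, and $y=0$. It does not depend on the data still to be chosen. By the Fredholm alternative and (3.4), $\mathcal F\cap\mathcal A$ is empty if and only if $\mathcal F_0$ meets

$$\mathcal A'=\{(X,Y):\langle(Y,X),a-\bar z\rangle=1\ \ \forall a\in\mathcal A\}.$$

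This set is affine or empty, and it too is independent of the remaining data. For a query about $\mathcal F_0$, replace $\bar z$ by $0$. Define the *witness* of a reply to be the returned solution, or a point of $\mathcal F_0\cap\mathcal A'$ if there is no solution. A reply stays valid when the data change, provided its witness stays in $\mathcal F$ or $\mathcal F_0$, as appropriate.

Suppose that $u_i$ and $G_i$ have been fixed for $i<j$. Let $\mathcal F^j(u)$ be the chain problem with these data, $u_j=u$, and $u_i=0$ for $i>j$. It does not involve $G_i$ for $i\ge j$. Our induction hypothesis, vacuous for $j=1$, is

$$\text{the first } j-1\text{ witnesses are valid for }\mathcal F^j(0)\text{ and satisfy }G_{j-1}\bullet U_{j-1}=0. \tag{3.5}$$

We claim that for each affine subspace $\mathcal A$ there is a linear subspace of dimension at most $2m+3$, independent of $u$, that meets $\mathcal F^j(u)\cap\mathcal A$ whenever this set is nonempty.

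To prove the claim, let $\mathcal G$ consist of the points of $\mathcal A$ that satisfy all equations of $\mathcal F^j(0)$ except those for $x_j$ and $V_{j-1}$, and for which $V_{j-1}-I$ is a multiple of $G_{j-1}$. This set contains every $\mathcal F^j(u)\cap\mathcal A$, so we may assume it is a nonempty affine space. Whether a point of $\mathcal G$ belongs to $\mathcal F^j(u)$ depends only on $u$ and on

$$\phi(X,Y)=(x_j,\ y_j,\ G_{j-1}\bullet U_{j-1},\ G_{j-1}\bullet V_{j-1})\in\mathbb R^{2m+2}.$$

Choose an affine subspace of $\mathcal G$ that $\phi$ maps bijectively onto $\phi(\mathcal G)$. Its linear span proves the claim. Using the homogeneous equations gives the same statement for the direction spaces $\mathcal F_0^j(u)$.

Apply the claim to the sets $\mathcal A$ and $\mathcal A'$ of query $j$. Let $\mathcal W$ be the span of the two resulting subspaces and the earlier witnesses. Then $\dim\mathcal W\le4m+6+K\le87K$. For every $u$, the space $\mathcal W$ contains a witness of query $j$ for $\mathcal F^j(u)$.

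Let $\mathcal V$ be the image of $\mathcal W$ under $(X,Y)\mapsto U_j$. Let $\mathcal U$ be the orthogonal complement of the blocks $y_j$ of the earlier witnesses, so that $\dim\mathcal U\ge19K$. Choose $u_j$ and $G_j$ by Lemma 3.4, and reply according to a witness in $\mathcal W$ for $\mathcal F^j(u_j)$.

The earlier witnesses satisfy $G_{j-1}\bullet U_{j-1}=0$ and $u_j^Ty_j=0$. By (3.2) and (3.3), they remain valid for $\mathcal F^j(u_j)=\mathcal F^{j+1}(0)$. All $j$ witnesses lie in $\mathcal W$, so they satisfy $G_j\bullet U_j=0$. This proves (3.5) for $j+1$.

After $K$ replies the method outputs a pair $(X,Y)$. Choose a unit vector $u_\ell$ orthogonal to the blocks $y_\ell$ of all witnesses, with its sign such that $u_\ell^Tx_\ell\le0$ for the output. The resulting problem is normalized. By (3.5) with $j=\ell$, all replies are valid for it. Lemma 3.3 completes the proof. □

THEOREM 3.6. *Let $K\ge1$ and consider any method making at most $K$ queries. For each of the following statements, there are a semidefinite program of order $1+20K(K+2)$ with a unique solution, and valid replies, for which the statement holds.*

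(a) *The problem lies in $\mathcal C(\infty)$ and the error exceeds $10^{-6}(100\sqrt{K+1})^{-(K+1)}$.*

(b) *The problem lies in $\mathcal C(18)$ and the error exceeds $100^{-2^{K+2}-1}$.*

(c) *The solution satisfies $\|X^*+Y^*-I\|_2\le1/8$ and the error exceeds $100^{-K-4}$.*

*Proof.* Apply Lemmas 3.1, 3.2, and 3.5. For (a), take $\delta_j=1/(100\sqrt{K+1})$. For (b), take $b_j=b_{j-1}^2$, so that $\kappa=1$. For (c), take $\delta_j=1/100$. □

Part (c) explains the Frobenius norm in Condition 2.1. Upper and lower bounds on the eigenvalues of $X^*+Y^*$ alone permit no dimension-free superlinear guarantee.

## 4. A matching algorithm.

In this section, we describe a method that attains (1.1) and (1.2), using only queries with unique solutions. Condition 2.1 is assumed throughout.

We use the coordinates $W=X+Y$ and $Z=X-Y$. Monotonicity says that any two points of $\mathcal F$ satisfy $\|Z'-Z\|\le\|W'-W\|$. By a dimension count, $\mathcal F$ is the graph $Z=T(W)$ of a nonexpansive affine map on $\mathcal S^n$. A point of $\mathcal F$ is a solution exactly when $W=|Z|$.

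Let $\mathcal B=\{Z:\|Z-Z^*\|\le3/8\}$. The eigenvalues $\zeta_i$ of any $Z\in\mathcal B$ have moduli in $[1/2,3/2]$. Define

$$\Sigma_Z=\mathrm{sign}(Z),\qquad J_ZA=(A-\Sigma_ZA\Sigma_Z)/2.$$

Thus $J_Z$ is the orthogonal projection onto the off-diagonal blocks determined by the positive and negative eigenspaces of $Z$.

Let $D_Z$ be the derivative of $|\cdot|$ at $Z$. It is determined by

$$|Z|(D_ZA)+(D_ZA)|Z|=ZA+AZ. \tag{4.1}$$

In an eigenbasis of $Z$, it multiplies entry $(i,j)$ by $(\zeta_i+\zeta_j)/(|\zeta_i|+|\zeta_j|)$. Consequently $D_Z$ commutes with $J_Z$, and

$$D_ZA=\Sigma_ZA\ \text{ if }J_ZA=0,\qquad\|D_ZA\|\le\|A\|/2\ \text{ if }J_ZA=A. \tag{4.2}$$

For $Z\in\mathcal B$, $C\in\mathcal S^n$, and $\lambda>0$, let $\mathcal N(Z,C,\lambda)$ denote the query

$$Z'=T(W'),\qquad W'-D_ZZ'+\lambda(W'-C)=0.$$

It has a unique solution because $W'\mapsto(D_ZT(W')+\lambda C)/(1+\lambda)$ is a contraction. For $\lambda=0$, it would be the AHO linearization at the complementary pair $(Z_+,Z_-)$.

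We begin with three estimates. The bound on $\|E\|$ in the first is the counterpart of [5, Theorem 2].

LEMMA 4.1. *Let $t=\|Z'-Z\|$ and suppose that $\|Z-Z^*\|+t\le3/8$. Put $s=\|J_ZZ'\|$ and $E=|Z'|-D_ZZ'$. Then, for both $J=J_Z$ and $J=J_{Z'}$,*

$$\|\Sigma_{Z'}-\Sigma_Z\|\le2s,\qquad\|E\|\le5ts,\qquad\|E-JE\|\le5s^2.$$

*Proof.* Subtract the equations (4.1) at two points $Z_1,Z_2\in\mathcal B$. Since $|Z_2|\succeq I/2$, and both $|\cdot|$ and $D_{Z_1}$ are nonexpansive, we get

$$\|(D_{Z_2}-D_{Z_1})A\|\le4\|Z_2-Z_1\|\,\|A\|. \tag{4.3}$$

Let $A=J_ZZ'$, $\bar Z=Z'-A$, and $t_0=\|\bar Z-Z\|$. Then $t_0^2+s^2=t^2$, so $\bar Z\in\mathcal B$. As $\bar Z$ is block diagonal and $t_0<1/2$, we have $\Sigma_{\bar Z}=\Sigma_Z$ and $D_Z\bar Z=|\bar Z|$. The first assertion follows because the sign function is 2-Lipschitz outside $(-1/2,1/2)$.

Write $E=E_1+E_2$, where

$$E_1=|\bar Z+A|-|\bar Z|-D_{\bar Z}A,\qquad E_2=(D_{\bar Z}-D_Z)A.$$

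By (4.3), $\|E_1\|\le2s^2$ and $\|E_2\|\le4t_0s$. This gives the second assertion, since $2s+4t_0\le5t$. Finally, $J_ZE_2=E_2$, and

$$\|E_2-J_{Z'}E_2\|\le\|\Sigma_{Z'}-\Sigma_Z\|\,\|E_2\|\le8t_0s^2\le3s^2.$$

This proves the third assertion. □

LEMMA 4.2. *Let $Z\in\mathcal B$, $\lambda>0$, and $\|dZ\|\le\|dW\|$. If $(1+\lambda)dW-D_ZdZ=A+B$ with $J_ZB=B$, then*

$$\lambda\|dW\|^2+\tfrac14\|J_ZdZ\|^2\le\|A\|\,\|dW\|+\|B\|^2.$$

*Proof.* Put $Q=dW-D_ZdZ$ and $s=\|J_ZdZ\|$. By (4.2), $\|dW-Q\|^2\le\|dW\|^2-\frac34s^2$. Equivalently,

$$Q\bullet dW\ge\tfrac12\|Q\|^2+\tfrac38s^2.$$

Also $\|J_ZdW\|\le\|Q\|+s/2$, so

$$B\bullet dW\le\tfrac12\|Q\|^2+\tfrac18s^2+\|B\|^2.$$

Take the inner product of $\lambda\,dW+Q=A+B$ with $dW$ and use these two inequalities. □

A *splitting* at a point $(W,Z)$ of $\mathcal F$ with $Z\in\mathcal B$ is a decomposition $W-|Z|=A+B$ with $J_ZB=B$ and $\|B\|\le1$. Its *output pair* is

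$$\hat z=(\hat X,\hat Y)=\left(Z_++\tfrac12(B+B^2),\ Z_-+\tfrac12(B+B^2)\right).$$

LEMMA 4.3. *Let $z\in\mathcal F$ have coordinates $(W,Z)$ and a splitting $A+B$. Then:*

(a) *$A\bullet(W-W^*)\ge-2\|B\|^2$.*

(b) *The pair $\hat z$ is positive semidefinite, $\|\hat X\|_2,\|\hat Y\|_2\le3$, $\hat X\bullet\hat Y\le2\|B\|^2$, and $\|\hat z-z\|\le\|A\|+\|B\|^2$.*

*Proof.* (a) Let $R=W-|Z|$ and $g=Z_+\bullet Y^*+Z_-\bullet X^*$. We have

$$\|W-W^*-R\|^2=\big\||Z|-|Z^*|\big\|^2=\|Z-Z^*\|^2-4g\le\|W-W^*\|^2-4g.$$

Thus $R\bullet(W-W^*)\ge\frac12\|R\|^2+2g$.

By (1.3), $\|J_ZX^*\|^2\le6X^*\bullet Z_-$ and $\|J_ZY^*\|^2\le6Y^*\bullet Z_+$. Hence $\|J_ZW^*\|^2\le12g$. Since $J_ZW=J_ZR$,

$$B\bullet(W-W^*)\le\|B\|\left(\|R\|+\sqrt{12g}\right)\le\tfrac12\|R\|^2+2g+2\|B\|^2.$$

Subtraction gives (a).

(b) Let $\Pi=(I+\Sigma_Z)/2$. Then $Z_+\succeq\Pi/2$ and $B=\Pi B+B\Pi$, so $\hat X\succeq(\Pi+B)^2/2\succeq0$. The same argument with $I-\Pi$ applies to $\hat Y$. The spectral bounds follow from $\|B\|\le1$. Since $|Z|\bullet B=0$,

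$$\hat X\bullet\hat Y=\tfrac12|Z|\bullet B^2+\tfrac14\|B+B^2\|^2\le2\|B\|^2.$$

Both components of $\hat z-z$ equal $(B^2-A)/2$, which gives the last bound. □

The part $B$ enters Lemmas 4.2 and 4.3 only through its square. For this reason, the algorithm applies its extragradient correction only to the diagonal blocks of the linearization error.

ALGORITHM 4.1.

*Step* 0. Query the point $(W^0,Z^0)$ of $\mathcal F$ with $W^0=I$, and stop if it is a solution. Set $\beta=1/400$, $C^0=I$, $A^0=W^0-|Z^0|$, $B^0=0$, $\lambda_0=50$, $a_0=0$, and $k=0$.

*Step* 1 (Newton step). Let $(W^{k+1},Z^{k+1})$ solve $\mathcal N(Z^k,C^k,\lambda_k)$.

*Step* 2 (center update). With $E=|Z^{k+1}|-D_{Z^k}Z^{k+1}$, set

$$B^{k+1}=-J_{Z^{k+1}}E,\qquad C^{k+1}=W^{k+1}+\frac{E+B^{k+1}}{\lambda_k},\qquad A^{k+1}=\lambda_k(C^k-C^{k+1}).$$

*Step* 3 (parameter update). Set

$$a_{k+1}=\max\{\|W^{k+1}-W^k\|,\ \|W^{k+1}-C^k\|,\ a_k^2\},\qquad\lambda_{k+1}=\lambda_ka_{k+1}/\beta.$$

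Increase $k$ by one and return to Step 1.

By construction, $W^k-|Z^k|=A^k+B^k$. If $a_1$ were zero, the initial point would be a solution. So, unless the algorithm stops at Step 0, all $\lambda_k$ are positive.

LEMMA 4.4. *Algorithm 4.1 is well defined, and for every $k$,*

$$a_k\le5\beta,\quad\|C^k-W^k\|\le\frac{a_k}5,\quad\|A^k\|\le2\beta\lambda_k,\quad\|B^k\|^2\le\min\{1,\beta\lambda_ka_k^2\}, \tag{4.4}$$

$$\|C^k-W^*\|^2+\frac{a_k^2}{25}+\frac14\sum_{i=1}^ka_i^2\le\frac1{64}. \tag{4.5}$$

*In particular, $\|Z^k-Z^*\|\le\|W^k-W^*\|\le\sqrt2/8$.*

*Proof.* The last assertion follows from (4.4), (4.5), and the Cauchy–Schwarz inequality. Both displays hold for $k=0$, because $\|A^0\|\le\|I-W^*\|+\|Z^*-Z^0\|\le1/4$.

Assume that they hold for $k$. Write $\lambda=\lambda_k$, $a=a_{k+1}$, and

$$t=\|W^{k+1}-W^k\|,\qquad s=\|J_{Z^k}Z^{k+1}\|,\qquad d=\|W^{k+1}-C^k\|.$$

The Newton step satisfies

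$$(1+\lambda)(W^{k+1}-W^k)-D_{Z^k}(Z^{k+1}-Z^k)=\left[\lambda(C^k-W^k)-A^k\right]-B^k.$$

The bracket has norm at most $3\beta\lambda$. Lemma 4.2 therefore gives

$$t^2+\frac{s^2}{4\lambda}\le3\beta t+\beta a_k^2.$$

Since $\beta a_k^2\le4\beta^2$, it follows that $t\le4\beta$, $d\le5\beta$, and $a\le5\beta$. It also follows that $s^2\le16\beta\lambda a$.

In particular $Z^{k+1}\in\mathcal B$, and Lemma 4.1 applies to $Z^k$ and $Z^{k+1}$. It yields $\|B^{k+1}\|\le5a^2\le1$, together with

$$\|C^{k+1}-W^{k+1}\|\le\frac{5s^2}\lambda\le\frac a5,\qquad\|B^{k+1}\|^2\le25a^2s^2\le\lambda a^3=\beta\lambda_{k+1}a^2.$$

Also $\|A^{k+1}\|\le\lambda(d+a/5)\le2\beta\lambda_{k+1}$. This proves (4.4) for $k+1$.

By Lemma 4.3(a),

$$\begin{aligned}\|C^{k+1}-W^*\|^2-\|C^k-W^*\|^2&=-\frac2\lambda A^{k+1}\bullet(W^{k+1}-W^*)+\|C^{k+1}-W^{k+1}\|^2-d^2\\&\le4a^3+\frac{a^2}{25}-d^2.\end{aligned}$$

Each of the three numbers defining $a$ is at most $d+a_k/5$, so $d^2\ge a^2/2-a_k^2/25$. As $4a\le1/20$, the sum of the first two terms of (4.5) decreases by at least

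$$\left(\tfrac12-\tfrac1{20}-\tfrac2{25}\right)a^2\ge\tfrac14a^2.$$

This proves (4.5) for $k+1$. □

THEOREM 4.5. *For every problem in $\mathcal C(\infty)$ and every $k\ge1$, Algorithm 4.1 satisfies $\lambda_k\le50(100/\sqrt k)^k$. The output pair of its $k$th iterate, obtained with $k+1$ queries, has error at most $(100/\sqrt k)^k$.*

*Proof.* By (4.5), $\sum_{i\le k}a_i^2\le1/16$. The arithmetic-geometric mean inequality gives

$$\lambda_k=50\cdot400^k\prod_{i=1}^ka_i\le50\cdot400^k(4\sqrt k)^{-k}.$$

By (4.4) and Lemma 4.3(b), the error is at most $3\beta\lambda_k$. □

When $H$ is finite, we finish with steps that need no extragradient correction. Define the *size* of a splitting by

$$\omega=H^2\|A\|+H\|B\|.$$

A point with a splitting of size zero is a solution.

LEMMA 4.6. *There are absolute constants $c\ge2$ and $\omega_0\in(0,1/(40c)]$ with the following property. Let the problem lie in $\mathcal C(H)$, where $1\le H<\infty$. Suppose that a point $(W,Z)$ of $\mathcal F$ satisfies $\|W-W^*\|\le1/4$ and has a splitting of size $\omega\in(0,\omega_0]$. Then the solution $(W',Z')$ of $\mathcal N(Z,W,\omega/H^2)$ satisfies $\|W'-W\|\le c\omega$, and $B'=J_{Z'}(W'-|Z'|)$ defines a splitting of size at most $c\omega^2$.*

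*Proof.* We take $\omega_0$ sufficiently small wherever needed. Let $z$ be the given point and put $e=2\omega/H^2$. Lemma 4.3(b) gives

$$\|\hat z-z\|\le e,\qquad\hat X\bullet\hat Y\le2\omega^2/H^2.$$

We first find a nearby solution. Put $\rho=H\|\pi z\|$, and let $\tilde z$ be the point of $\mathcal F\cap\mathcal T$ nearest to $z$. Then $\|z-\tilde z\|\le\rho$. Lemma 2.2, applied to $\hat z$ and $z^*$, shows that $\rho=\mathcal O(\sqrt\omega)$. Hence $\|\tilde W-W\|\le1/8$ and $\|\tilde W-I\|\le1/2$. Since $\tilde z\in\mathcal T$, its two components are the diagonal blocks of $\tilde W\succeq I/2$. Thus $\tilde z$ is a solution.

Applying Lemma 2.2 again, now to $\hat z$ and $\tilde z$, we obtain

$$H^2\|\pi\hat z\|^2\le12\left(2\omega^2+H^2e(\rho+2e)\right)=\mathcal O(\omega^2+\omega\rho).$$

As $\rho\le H\|\pi\hat z\|+2\omega$, this implies $\rho=\mathcal O(\omega)$. Therefore

$$\|W-\tilde W\|=\mathcal O(\omega),\qquad\|J_{Z^*}Z\|\le\sqrt2\,\|\pi z\|=\mathcal O(\omega/H).$$

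Lemma 4.1, applied to $Z^*$ and $Z$, gives $\|\Sigma_Z-\Sigma_{Z^*}\|=\mathcal O(\omega/H)$. Since $J_{Z^*}\tilde Z=0$ and $\|\tilde Z\|_2\le3/2$, we get $\|J_Z\tilde Z\|=\mathcal O(\omega/H)$. By Lemma 4.1 for $Z$ and $\tilde Z$, the matrix $\tilde E=\tilde W-D_Z\tilde Z$ satisfies

$$\|\tilde E-J_Z\tilde E\|=\mathcal O(\omega^2/H^2),\qquad\|J_Z\tilde E\|=\mathcal O(\omega^2/H).$$

We now compare the Newton point with $\tilde z$. With $\lambda=\omega/H^2$,

$$(1+\lambda)(W'-\tilde W)-D_Z(Z'-\tilde Z)=\lambda(W-\tilde W)-\tilde E.$$

Put $\tau=\|W'-\tilde W\|$. Lemma 4.2 gives

$$\omega\tau^2+\tfrac14H^2\|J_Z(Z'-\tilde Z)\|^2=\mathcal O(\omega^2\tau+\omega^4).$$

Thus $\tau=\mathcal O(\omega)$, and consequently

$$t\equiv\|W'-W\|=\mathcal O(\omega),\qquad s\equiv\|J_ZZ'\|=\mathcal O(\omega/H).$$

Finally, $W'-|Z'|=\lambda(W-W')-(|Z'|-D_ZZ')$. Lemma 4.1 gives $\|A'\|\le\lambda t+5s^2$ and $\|B'\|\le\lambda t+5ts$. Hence $H^2\|A'\|+H\|B'\|=\mathcal O(\omega^2)$. □

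Combining the two phases with the examples of section 3 gives the main result.

THEOREM 4.7. *Let $18\le H\le\infty$, $0<\epsilon\le10^{-3}$, and $L=\ln\min\{H^2,1/\epsilon\}$. Then*

$$N(\epsilon,H)=\frac{2L}{\ln L}+\log_2\ln\frac1\epsilon+\mathcal O\!\left(\frac{L\ln\ln L}{(\ln L)^2}\right).$$

*Proof.* Put $\vartheta=\ln\ln L/\ln L$, and let

$$k_-=\lfloor2L/\ln L\rfloor,\qquad k_+=\lceil(1+2\vartheta)\,2L/\ln L\rceil.$$

Both satisfy $\ln k_\pm=\ln L-\ln\ln L+\mathcal O(1)$. Therefore, for each fixed $\gamma>0$, as $L\to\infty$,

$$e^L\left(\gamma/\sqrt{k_+}\right)^{k_+}\to0,\qquad e^L\left(\gamma/\sqrt{k_-}\right)^{k_-}\to\infty. \tag{4.6}$$

*Upper bound.* Fix $c_0\in(0,1)$ with $c_0+\sqrt{c_0}\le\omega_0$. Run Algorithm 4.1 for $k$ iterations, where $50(100/\sqrt k)^k\le c_0e^{-L}$. By (4.6), $k=k_+$ suffices for large $L$, and a bounded $k$ suffices otherwise.

If $H^2\ge1/\epsilon$, Theorem 4.5 already gives error at most $\epsilon$. If $H^2<1/\epsilon$, then $H^2\lambda_k\le c_0$. By (4.4), the current splitting then has size at most $H^2\lambda_k+(H^2\lambda_k)^{1/2}\le\omega_0$.

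In the latter case, repeat the step of Lemma 4.6. The size at least halves each time, so $W$ moves by at most $2c\omega_0\le1/20$ in total. Since $\sqrt2/8+1/20<1/4$, the lemma remains applicable. After $i$ steps the size satisfies $c\omega\le40^{-2^i}$, and by Lemma 4.3(b) the error is at most $2\omega\le40^{-2^i}$. Thus $\lceil\log_2\ln(1/\epsilon)\rceil$ further queries suffice.

*Lower bound.* Theorem 3.6(b) gives $N(\epsilon,H)\ge\log_2\ln(1/\epsilon)-\mathcal O(1)$, which is enough when $L$ is bounded. For large $L$, let $k=k_-$ and $\delta=1/(200\sqrt k)$. In (3.1), choose

$$\delta_j=\delta\quad(j\le k),\qquad\delta_{k+i}=\delta^{2^{i-1}}\quad(i\ge1).$$

Then $\sum_j\delta_j^2\le(k+2)\delta^2\le10^{-4}$. Using (4.6), we have

$$b_k^2=10^{-4}\delta^k\ge400e^{-L},\qquad b_{k+i}^2=b_k^2\,\delta^{2^i-1}\quad(i\ge0).$$

Moreover, $\kappa_j^2=\delta_j/b_{j-1}^2\le\delta/b_k^2$ for every $j$. By Lemmas 3.1 and 3.2, every normalized chain problem with these numbers satisfies Condition 2.1 and

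$$h(\mathcal F)\le18/b_k\le e^{L/2}\le H.$$

Let $i\ge0$ be the largest integer with $e^{-L}\delta^{2^i-1}\ge\epsilon$. It exists because $e^{-L}\ge\epsilon$. Lemma 3.5 with $\ell=k+i$ shows that $N(\epsilon,H)\ge k+i$. Since $\ln(1/\delta)\le L$, maximality of $i$ implies $2^{i+1}L>\ln(1/\epsilon)$. Hence

$$N(\epsilon,H)\ge\frac{2L}{\ln L}+\log_2\ln\frac1\epsilon-\log_2L-2.\qquad□$$

Neither term is present for the monotone linear complementarity problem over the nonnegative orthant, in which all matrices are diagonal. There, under Condition 2.1, $Z^0$ has the signs of $Z^*$. The solution of $\mathcal N(Z^0,I,\lambda)$ satisfies $(W'-I)\bullet(W'-W^*)\le0$ by monotonicity, so $W'$ is within $1/8$ of both $I$ and $W^*$. Thus $Z'$ has the same signs, and $\|W'-|Z'|\|\le\lambda/8$. Two queries therefore give any prescribed accuracy, whatever the Hoffman constant.
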